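# Optimality conditions for definable quasiconvex programs with generic right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linh and Penot obtained a Kuhn–Tucker rule for quasiconvex programs whose objective is a Plastria function and whose constraints are Gutiérrez functions. We largely remove these hypotheses for upper semicontinuous quasiconvex data on $\mathbb R^n$ definable in an o-minimal structure, for right-hand sides outside a closed null set, at solutions that are not local minimizers of the objective. The local form of the rule holds as soon as one function, either the objective or a constraint with a nonzero shadow price, is Hölder continuous with exponent greater than $1/3$ near the solution. For $n\le2$ even this is unnecessary. Both thresholds are sharp. Under further assumptions on each function we obtain the global form.

**Key words:** Gutiérrez subdifferential, Kuhn–Tucker rule, o-minimal structure, Plastria subdifferential, quasiconvex programming, value function.

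**Mathematics Subject Classification:** 90C26, 90C46, 90C31, 26B25

## 1 Introduction

The aim of this paper is to find how much regularity a quasiconvex program needs in order to have multipliers for the subdifferentials of Plastria [12] and Gutiérrez [6]. Martínez-Legaz [11] gave a rule of this kind under strict quasiconvexity. Linh and Penot [10, Prop. 10] allowed general quasiconvex data, under a qualification condition and a hypothesis on each function: every nonzero normal to the relevant sublevel set at the solution must be a positive multiple of a subgradient. This holds for Lipschitz functions, but it may fail at every level for simple semialgebraic functions. Later work treats semi-infinite programs [7], or turns to other objects: star and adjusted subdifferentials [8], the Greenberg–Pierskalla subdifferential [14], strong subdifferentials [9], and approximate normals or Fréchet subgradients at nearby points [2].

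Here we keep the subdifferentials of [10], which come in a global and a local version, and we let the right-hand side vary. In any normed space, along a smooth nondegenerate branch of solutions and normals, either all the normals are multiples of local subgradients or none is. In the second case a parity argument forces a contact of order at least three with the supporting hyperplanes.

For upper semicontinuous definable data on $\mathbb R^n$ and a generic right-hand side, this gives our main result, Theorem 10. Consider a solution that is not a local minimizer of the objective, and let $J$ be the set of constraints with a nonzero shadow price. The local rule holds if the objective or a single constraint in $J$ satisfies the hypothesis of [10], or is Hölder with exponent greater than $1/3$. It also holds whenever $n<3|J|$. Moreover the multipliers attached to the shortest subgradients are the shadow prices, whereas in [10] the sizes of the multipliers carry no information. Corollary 11 passes to the global rule under additional assumptions, such as strict quasiconvexity with closed sublevel sets and a lower bound.

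Perturbing right-hand sides to obtain generic optimality conditions goes back to Spingarn and Rockafellar [13]. For definable data, see Drusvyatskiy, Ioffe and Lewis [5] and Bolte, Hochart and Pauwels [1]; from this literature we borrow the device of differentiating along definable selections. Those results concern gradients or limiting subgradients and do not give the inequalities considered here. Our theorem does not replace that of [10] for exceptional right-hand sides or for nondefinable data, and examples show that it fails in both situations. The exponent $1/3$ is sharp. We show that the bound $n<3|J|$ is sharp when $|J|\le 2$, and leave this question open for $|J|\geq3$.

## 2 Preliminaries: local and global subgradients

Throughout, $X$ is a real normed space and $D\subset X$ is a convex set with nonempty interior. The functions $f,g,g_i$ are real-valued on $D$, quasiconvex, and upper semicontinuous (u.s.c.) relative to $D$. They take the value $+\infty$ off $D$. For a convex set $C$ and $x\in D$, put
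$$N(C,x):=\{u\in X^*:\langle u,y-x\rangle\le0\ \ \forall y\in C\},$$
$$S_g(x):=\{y:g(y)\le g(x)\},\qquad S_g^<(x):=\{y:g(y)<g(x)\}.$$

The Plastria subdifferential $\partial^<g(x)$ consists of those $x^*\in X^*$ for which
$$g(y)-g(x)\ge\langle x^*,y-x\rangle \tag{1}$$
holds for all $y\in S_g^<(x)$. The Gutiérrez subdifferential $\partial^\le g(x)$ is defined in the same way with $S_g(x)$. Requiring (1) only for those $y$ that also lie in some ball about $x$ gives $\partial^<_{loc}g(x)$ and $\partial^\le_{loc}g(x)$. These four sets are stable under multiplication by any $s\ge1$. The definitions and the convexity of $S_g(x)$ give
$$\partial^\le g(x)=\partial^<g(x)\cap N(S_g(x),x),\qquad \partial_{loc}^\le g(x)=\partial_{loc}^<g(x)\cap N(S_g(x),x). \tag{2}$$

Following [10], $g$ is a *Plastria function* at $x$ if $N(S_g^<(x),x)=\mathbb R_+\partial^<g(x)$, and a *Gutiérrez function* at $x$ if $N(S_g(x),x)=\mathbb R_+\partial^\le g(x)$. The local notions use the local subdifferentials.

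We call an element of $N(S_g^<(x),x)\setminus N(D,x)$ a *proper normal* of $g$ at $x$. It is *admissible* if some positive multiple of it lies in $\partial^<g(x)$, and *locally admissible* if some positive multiple lies in $\partial^<_{loc}g(x)$. We say that $g$ is $\alpha$-*Hölder near* $x$ if $|g(y)-g(y')|\le L\|y-y'\|^\alpha$ for some $L$ and all $y,y'\in D$ close to $x$.

**Lemma 1** *Let $u$ be a proper normal of $g$ at $x$.*

*(a) One has $\langle u,y-x\rangle<0$ for all $y\in S_g^<(x)$.*

*(b) Let $k\geq1$. Suppose that $x_\tau\to x$ as $\tau\to0_+$, with $g(x_\tau)=g(x)-\tau$ and $\langle u,x_\tau-x\rangle=O(\tau^k)$. Then $g$ is not $\alpha$-Hölder near $x$ for any $\alpha>1/k$.*

**Proof.** Pick $z\in D$ with $\langle u,z-x\rangle>0$. If $y\in S_g^<(x)$ satisfied $\langle u,y-x\rangle=0$, the points of $(y,z]$ close to $y$ would belong to $S_g^<(x)$ by upper semicontinuity. This contradicts $u\in N(S_g^<(x),x)$ and proves (a).

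In (b), the segment $[x_\tau,z]$ meets the hyperplane $\langle u,\cdot-x\rangle=0$ at a point $z_\tau$ with $\|z_\tau-x_\tau\|=O(\tau^k)$. By (a), $g(z_\tau)\ge g(x)$. Hence $g(z_\tau)-g(x_\tau)\ge\tau$, which excludes every exponent $\alpha>1/k$. $\square$

We give two criteria for admissibility. In the first, $g$ is *strictly quasiconvex* if $g((1-t)x+ty)<\max(g(x),g(y))$ for distinct $x,y\in D$ and $t\in(0,1)$.

**Proposition 2** *A locally admissible proper normal $u$ of $g$ at $x$ is admissible in each of the following cases:*

*(a) $g$ is convex;*

*(b) $X=\mathbb R^n$, $g$ is strictly quasiconvex, $S_g(x)$ is closed, and $g\ge-M(1+\|\cdot\|)$ for some $M$.*

**Proof.** After scaling, $u$ satisfies (1) for $y\in S_g^<(x)$ with $\|y-x\|\le r$.

In case (a), let $y\in S_g^<(x)$ and $y_t:=x+t(y-x)$. For small $t>0$,
$$t\langle u,y-x\rangle\le g(y_t)-g(x)\le t(g(y)-g(x)).$$

In case (b), Lemma 1(a), applied to midpoints, gives $\langle u,y-x\rangle<0$ for $y\in S_g(x)\setminus\{x\}$. The set $S_g(x)\cap\{\|\cdot-x\|=r\}$ is compact and $S_g(x)$ is convex. So there is $c>0$ with $\langle u,y-x\rangle\le-c\|y-x\|$ whenever $y\in S_g(x)$ and $\|y-x\|\ge r$. For these $y$ we also have $g(y)-g(x)\ge-M'\|y-x\|$ for some $M'$. Thus $su\in\partial^<g(x)$ for $s\ge\max(1,M'/c)$. $\square$

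The second criterion concerns definable functions. We fix an o-minimal structure on the real field, for instance that of the semialgebraic sets, or the one generated by the exponential function. Call a subset of $\mathbb R^p$ *thin* if it is definable and has empty interior. We use the following standard facts [3], [4].

- Sets described by first-order formulas in definable data are definable, and an infinite definable subset of $\mathbb R$ contains an interval.
- Thin sets are Lebesgue null. Their closures and finite unions are thin, and so is the boundary of any definable set.
- A definable family of nonempty sets has a definable selection.
- For each finite $r$, a definable map on an open set is $C^r$ off a closed thin set, and a definable set is a finite union of $C^r$ cells.

**Proposition 3** *Let $X=\mathbb R^n$ and let $g$ be definable, with compact sublevel sets. Suppose that near each point of $D$ it is Hölder with some exponent greater than $1/2$. Then there is a finite set $T$ such that every proper normal of $g$ at $x$ is admissible whenever $g(x)\notin T$.*

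**Proof.** Each local minimum value of $g$ is its minimum over a member of a countable base of $D$. These values form a countable definable set, so there are finitely many. For any other $t$, the set $S_t:=\{g\le t\}$ is the closure of $\{g<t\}$.

Suppose the conclusion fails. Then there are an open interval $I$ free of local minimum values, and definable maps $x(\cdot),u(\cdot)$ on $I$, such that $g(x(t))=t$ and $u(t)$ is a proper normal at $x(t)$ that is not admissible. Shrinking $I$, we take $u$ of class $C^1$.

The maximum of $u(t)$ on $S_t$ is $\sigma(t):=\langle u(t),x(t)\rangle$. Let $F_t$ be the compact set where it is attained. By Lemma 1(a), $g=t$ on $F_t$, and $u(t)$ is a proper normal at each point of $F_t$. Select definably a maximizer $p(t)$ of $\langle u'(t),\cdot\rangle$ on $F_t$, and shrink $I$ so that $p$ is $C^2$.

Fix $t\in I$ and put $a:=\langle u(t),p'(t)\rangle$. Since $g(p(t-\tau))=t-\tau$, we have $a\ge0$. Lemma 1(b) with $k=2$ excludes $a=0$.

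As $ju(t)\notin\partial^<g(x(t))$ for every integer $j\geq1$, there are points $y_j$ with $\tau_j:=t-g(y_j)>0$ and
$$0<\sigma(t)-\langle u(t),y_j\rangle<\tau_j/j.$$
The $\tau_j$ are bounded, so a subsequence of $(y_j)$ converges to some $y\in F_t$. Along it $\tau_j\to0$, by continuity of $g$. From $y_j\in S_{t-\tau_j}$ we get
$$\sigma(t)-\langle u(t),y_j\rangle\ge\sigma(t)-\sigma(t-\tau_j)-\langle u(t)-u(t-\tau_j),y_j\rangle .$$
Divide by $\tau_j$ and use $\sigma=\langle u,p\rangle$. In the limit,
$$0\ge\sigma'(t)-\langle u'(t),y\rangle=a+\langle u'(t),p(t)-y\rangle\ge a>0,$$
a contradiction. $\square$

The exponent $1/2$ cannot be allowed.

**Example A.** On $D=[-2,2]^2$ let $g(x):=x_1+\sqrt{(x_1^2-x_2)_+}$. This function is $1/2$-Hölder and semialgebraic. With $u_t:=(2t,-1)$,
$$\{g\le t\}=\{x\in D:x_1\le t,\ \langle u_t,x\rangle\le t^2\}.$$
Let $0<t<1$, and let $x\in\operatorname{int}D$ satisfy $x_1<t$ and $\langle u_t,x\rangle=t^2$. Then $g(x)=t$ and $N(S_g(x),x)=\mathbb R_+u_t$. The point $y_\tau:=(t-\tau,(t-\tau)^2)$ satisfies $g(y_\tau)=t-\tau$ and $\langle u_t,y_\tau-x\rangle=-\tau^2$. So $u_t$ is not admissible, and $\partial^\le g(x)=\emptyset$.

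## 3 Optimality conditions along a branch of solutions

Write $g_0:=f$. For $b\in\mathbb R^m$ consider
$$(\mathcal M_b)\qquad\text{minimize } f(x)\ \text{ subject to } x\in D,\quad g_1(x)\le b_1,\dots,g_m(x)\le b_m,$$
with value $v(b)\in[-\infty,+\infty]$. For $J\subset\{1,\dots,m\}$ put $J_0:=J\cup\{0\}$ and $b_J:=(b_i)_{i\in J}$. Let $v_J(b_J)$ be the value of the problem in which only the constraints indexed by $J$ are kept.

The rule of [10] at a feasible point $\bar x$ asserts that
$$0\in\partial^<f(\bar x)+\sum_{i\in J}y_i\,\partial^\le g_i(\bar x) \tag{K}$$
for some set $J$ of active constraints and some $y_i>0$. It is sufficient for optimality [10, Prop. 12]. We write $(\mathrm K_{loc})$ for the same relation with local subdifferentials. If $\bar x$ is a local minimizer of $f$, then $(\mathrm K_{loc})$ holds with $J=\emptyset$.

Let $J\ne\emptyset$. A *normal system of type $J$ at level* $\beta\in\mathbb R^J$ is a pair $(x,(u_i)_{i\in J_0})$ such that:

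- $x\in D$ is not a local minimizer of $f$, and $g_i(x)=\beta_i$ for $i\in J$;
- each $u_i$ is a proper normal of $g_i$ at $x$, and $u_i\in N(S_{g_i}(x),x)$ for $i\in J$;
- $\sum_{i\in J_0}u_i=0$.

Part (b) of the next lemma is essentially the separation argument of [10].

**Lemma 4** *(a) If $(x,u)$ is a normal system of type $J$ at level $\beta$, then $f(x)=v_J(\beta)$. If there is also one of type $J$ at a level $\beta'\le\beta$ with $\beta'\neq\beta$, then $v_J(\beta')>v_J(\beta)$.*

*(b) Let $\bar x$ solve $(\mathcal M_b)$ without being a local minimizer of $f$. Suppose that some $z\in D$ satisfies $g_i(z)<b_i$ for $i=1,\dots,m$. Then there is a normal system $(\bar x,u)$ of some type $J$ at level $b_J$.*

**Proof.** (a) If $g_i(y)\le\beta_i$ for $i\in J$, then $\langle u_0,y-x\rangle\ge0$. So $f(y)\ge f(x)$ by Lemma 1(a). If $(x',u')$ is a normal system at level $\beta'$, Lemma 1(a), applied to an index with $\beta_i'<\beta_i$, gives $\langle u_0,x'-x\rangle>0$. Hence $x'$ is not in the closure of $S_f^<(x)$. Since $x'$ is not a local minimizer of $f$, we cannot have $f(x')=f(x)$.

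(b) By upper semicontinuity we may take $z\in\operatorname{int}D$. Then $z$ is interior to each $C_i:=\{g_i\le b_i\}$, and to their intersection $C$. The convex set $S:=S_f^<(\bar x)$ is disjoint from $C$ and has $\bar x$ in its closure. Separation gives $w\ne0$ with $w\in N(S,\bar x)$ and $-w\in N(C,\bar x)$. As $\langle w,z-\bar x\rangle>0$, the normal $w$ is proper, so it is negative on $S-\bar x$.

The sum rule for normal cones gives $-w=u_1+\dots+u_m$ with $u_i\in N(C_i,\bar x)$. Put
$$J:=\{i\geq1:u_i\notin N(D,\bar x)\},\qquad u_0:=w+\sum_{i\notin J_0}u_i=-\sum_{i\in J}u_i .$$
Then $u_0$ is negative on $S-\bar x$, so $J\neq\emptyset$. For $i\in J$ we have $\langle u_i,z-\bar x\rangle<0$. Therefore $\langle u_0,z-\bar x\rangle>0$, and $u_0$ is proper. Finally, $g_i(\bar x)<b_i$ implies $N(C_i,\bar x)=N(D,\bar x)$, so the constraints in $J$ are active. $\square$

If all the $u_i$ are admissible, then (2) and a common scaling give (K), with arbitrarily prescribed positive $y_i$. In the same way, local admissibility gives $(\mathrm K_{loc})$. The hypotheses of [10] secure admissibility for each function separately. We shall see that these properties are linked.

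A *$C^r$ branch* of type $J$ is a $C^r$ map $\beta\mapsto(x(\beta),u(\beta))$ on a nonempty open set $U\subset\mathbb R^J$, with two properties: its value at $\beta$ is a normal system at level $\beta$, and $v_J$ is $C^1$ on $U$ with negative partial derivatives.

Fix $\bar\beta\in U$, and write $\bar x:=x(\bar\beta)$, $\bar u:=u(\bar\beta)$ and $y_i:=-\partial_iv_J(\bar\beta)>0$. The derivative of $g_i(x(\cdot))$ at $\bar\beta$ is the linear form $\ell_i$ given by
$$\ell_i(\xi)=\xi_i\quad(i\in J),\qquad \ell_0(\xi)=-\sum_{i\in J}y_i\xi_i .$$
Any $|J|$ of these forms are linearly independent. Put $h_i(\xi):=\langle\bar u_i,x(\bar\beta+\xi)-\bar x\rangle$. Then
$$\sum_{i\in J_0}h_i=0,\qquad \ell_i(\xi)<0\ \Longrightarrow\ h_i(t\xi)<0\ \text{ for small }t>0. \tag{3}$$
The second property shows that $h_i'(0)=a_i\ell_i$ with $a_i\ge0$. The first then gives
$$a_i=a_0y_i\qquad(i\in J). \tag{4}$$
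We call $a_0$ the *speed* of the branch at $\bar\beta$.

**Proposition 5** *Consider a $C^1$ branch, and let $i\in J_0$ and $s>0$. Then $s\bar u_i\in\partial_{loc}^<g_i(\bar x)$ if $sa_i>1$, and only if $sa_i\ge1$. Thus all the $\bar u_i$ are locally admissible when $a_0>0$, and none is when $a_0=0$.*

*If the branch is $C^3$ and $a_0=0$, then no $g_i$, $i\in J_0$, is Hölder near $\bar x$ with an exponent greater than $1/3$.*

**Proof.** Take a line through $\bar\beta$ on which $\ell_i$ does not vanish identically, and reparametrize it near $\bar\beta$. This gives a $C^1$ curve $\beta(\tau)$, with $\beta(0)=\bar\beta$, such that $x_\tau:=x(\beta(\tau))$ satisfies $g_i(x_\tau)=g_i(\bar x)-\tau$. Put $u_\tau:=u_i(\beta(\tau))$. We have
$$\langle\bar u_i,x_\tau-\bar x\rangle=-a_i\tau+o(\tau).$$
Taking $y=x_\tau$ in (1) shows that $sa_i\ge1$ is necessary.

Now let $c:=1/s<c'<a_i$. Choose $\delta,L>0$ such that
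$$\|u_\tau-\bar u_i\|\le L\tau,\qquad\langle u_\tau,x_\tau-\bar x\rangle\le-c'\tau\qquad(0\le\tau\le\delta).$$
Choose $\rho>0$ with $L\rho\le c'-c$ and $\|\bar u_i\|\rho<c\delta$.

Suppose that $\|y-\bar x\|\le\rho$ and $g_i(y)\le g_i(\bar x)-\tau$ for some $\tau\in(0,\delta]$. Then $\langle u_{\tau'},y-x_{\tau'}\rangle\le0$ for $0<\tau'<\tau$, and hence also for $\tau'=\tau$. Therefore
$$\langle\bar u_i,y-\bar x\rangle\le\langle\bar u_i-u_\tau,y-\bar x\rangle+\langle u_\tau,x_\tau-\bar x\rangle\le-c\tau. \tag{5}$$
By the choice of $\rho$, this is impossible for $\tau=\delta$. So for each $y\in S_{g_i}^<(\bar x)$ with $\|y-\bar x\|\le\rho$, we may take $\tau=g_i(\bar x)-g_i(y)<\delta$ in (5). This is (1) for $s\bar u_i$. The assertion on local admissibility follows from (4).

Finally, let the branch be $C^3$ with $a_0=0$. Then $h_i(\xi)=q_i(\xi)+O(\|\xi\|^3)$, where $q_i$ is a quadratic form. By (3), $q_i\le0$ on a half-space, and hence everywhere, because $q_i$ is even. Since $\sum_{i\in J_0} q_i=0$, all the $q_i$ vanish. Thus $\langle\bar u_i,x_\tau-\bar x\rangle=O(\tau^3)$, and Lemma 1(b) applies. $\square$

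**Corollary 6** *Let $(\bar x,\bar u)$ lie on a $C^1$ branch. Suppose that one of the following holds:*

*(a) the branch is $C^3$, and some $g_i$, $i\in J_0$, is Hölder near $\bar x$ with an exponent greater than $1/3$;*

*(b) at $\bar x$, the objective is a Plastria function or some $g_i$, $i\in J$, is a Gutiérrez function, in the global or the local sense.*

*Then there are $w_i\in X^*$, $i\in J_0$, such that*
$$w_0+\sum_{i\in J}y_iw_i=0, \tag{6}$$
*and each of the inclusions*
$$sw_0\in\partial^<_{loc}f(\bar x),\qquad sw_i\in\partial^\le_{loc}g_i(\bar x)\quad(i\in J) \tag{7}$$
*holds for all $s>1$ and fails for $0<s<1$.*

**Proof.** By Proposition 5, either assumption gives $a_0>0$. Put $w_i:=\bar u_i/a_i$. Then (6) follows from (4), and the assertion on (7) follows from Proposition 5 and (2). $\square$

A branch of zero speed can only exist if the dimension is large enough.

**Proposition 7** *Let $X=\mathbb R^n$. If a $C^n$ branch of type $J$ has speed zero at every point of $U$, then $3|J|\le n$.*

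**Proof.** *Step 1. The form $\langle u_i(\beta),x^{(k)}(\beta)\,\cdot\,\rangle$ is nonzero for some $k\in\{1,\dots,n\}$, $i\in J_0$ and $\beta\in U$.*

Suppose not. Fix $j\in J$, and let $c(\tau)$ and $\nu(\tau)$ be the restrictions of $x$ and $u_j$ to an open segment of $U$ in the $j$th coordinate direction. The vectors $c',\dots,c^{(n)}$ are orthogonal to $\nu\ne0$, so they are everywhere linearly dependent. Let $d\in\{0,\dots,n-1\}$ be the largest integer such that $c',\dots,c^{(d)}$ are independent at some point $\tau_0$.

Near $\tau_0$, the vector $c^{(d+1)}$ is a combination of $c',\dots,c^{(d)}$ with continuous coefficients. So $\psi:=\langle\nu(\tau_0),c'\rangle$ solves a homogeneous linear differential equation of order $d$ with zero initial data. Hence $\psi=0$ near $\tau_0$; when $d=0$ this is immediate. But Lemma 1(a) gives $\langle\nu(\tau_0),c(\tau)-c(\tau_0)\rangle<0$ for $\tau<\tau_0$, a contradiction.

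*Step 2. The least such $k$ is odd and at least $3$.*

We have $k\ge2$, since the speed vanishes. Choose $\bar\beta$ so that the homogeneous polynomials
$$P_i(\xi):=\langle u_i(\bar\beta),x^{(k)}(\bar\beta)(\xi,\dots,\xi)\rangle\qquad(i\in J_0)$$
are not all zero. By (3), their sum is zero and $P_i\le0$ on $\{\ell_i<0\}$. If $k$ were even, all the $P_i$ would be nonpositive everywhere, hence zero. So $k$ is odd.

Moreover, no $P_j$ is zero. Otherwise the remaining $P_i$ would be nonpositive, with sum zero, on the nonempty open cone $\{\ell_i<0\ \forall i\ne j\}$, and they too would vanish.

*Step 3. The matrix $M(\eta):=(\partial_jP_i(\eta))_{i,j\in J}$ is invertible for some $\eta$.*

For $i\in J$, the polynomial $\xi_iP_i(\xi)$ is nonzero and nonnegative. Its lexicographically leading monomial therefore has even exponents, as one sees by substituting $\xi_j=\pm t^{N_j}$, with rapidly decreasing positive integers $N_j$, and letting $t\to\infty$.

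Let $c_i\xi^{\alpha^i}$ be the leading term of $P_i$. Then the matrix $A:=(\alpha^i_j)$ is congruent to the identity modulo $2$, so $\det A\neq0$. Expand $\det(\xi_j\partial_jP_i)$ by linearity in each row. The monomial $\prod_i\xi^{\alpha^i}$ arises only from the leading terms, and its coefficient is $\det A\prod_ic_i\ne0$. So $\det M$ is not the zero polynomial.

*Step 4. One has $k|J|\le n$.*

Let $\partial_\eta$ denote differentiation in the direction $\eta$ of Step 3. For $0\le p,q\le k-1$, define matrix-valued functions on $U$ by
$$F_{p,q}:=\big(\langle\partial_\eta^pu_i,\ \partial_\eta^q\partial_jx\rangle\big)_{i,j\in J}.$$
By minimality of $k$, we have $F_{0,q}=0$ on $U$ for $q\le k-2$. Also $\partial_\eta F_{p,q}=F_{p+1,q}+F_{p,q+1}$ for $p+q\le k-2$. Induction on $p$ gives $F_{p,q}=0$ for $p+q\le k-2$, and
$$F_{p,k-1-p}(\bar\beta)=(-1)^pF_{0,k-1}(\bar\beta)=(-1)^pk^{-1}M(\eta).$$
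So the block matrix $(F_{p,q}(\bar\beta))_{p,q}$ vanishes on one side of its antidiagonal and has invertible antidiagonal blocks. Its rank is $k|J|$. Its entries are the scalar products of two families of vectors in $\mathbb R^n$, so this rank is at most $n$. $\square$

## 4 Necessary conditions for the definable programming problem

From now on $X=\mathbb R^n$, and $D,f,g_1,\dots,g_m$ are definable, except in Example F. We first show that branches exist generically.

**Lemma 8** *Let $W\subset\mathbb R^p\times\mathbb R^q$ be definable and let $r\geq1$. There is a thin set $E\subset\mathbb R^p$ with the following property. Every $(\beta,w)\in W$ with $\beta\notin E$ lies on the graph of a $C^r$ map defined near $\beta$ whose graph is contained in $W$.*

**Proof.** Decompose $W$ into $C^r$ cells, and let $E$ be the union of those projections of the cells to $\mathbb R^p$ that are not open. For a cell with open projection, we construct the map one coordinate at a time. At each stage the cell is either the graph of a $C^r$ function over the preceding cell, or a band over it. In the first case we compose with that function. In the second we keep the new coordinate constant, which leaves us in the band near $\beta$. $\square$

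**Lemma 9** *Let $r\ge1$. There is a thin set $E_0\subset\mathbb R^m$ such that, for $b\notin E_0$, every normal system of any type $J$ at level $b_J$ lies on a $C^r$ branch along which $u_0$ is either always locally admissible or never locally admissible.*

**Proof.** The triples $(\beta,x,u)$ such that $(x,u)$ is a normal system of type $J$ at level $\beta$ form a definable set. Split it into two definable sets according to whether $u_0$ is locally admissible, and apply Lemma 8 to both.

Let $A_J$ be the set of levels that occur. On $\operatorname{int}A_J$, the definable function $v_J$ is finite and strictly decreasing in each variable, by Lemma 4(a). It is $C^1$ off a closed thin set, and strict monotonicity makes the zero set of each partial derivative thin.

Let $E_J$ be the closure of the union of all these thin sets and of the boundary of $A_J$. Then $E_0:=\{b:b_J\in E_J\text{ for some }J\}$ has the required property. $\square$

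We can now state the main result.

**Theorem 10** *Let $D\subset\mathbb R^n$ be a definable convex set with nonempty interior, and let $f,g_1,\dots,g_m:D\to\mathbb R$ be definable, quasiconvex and u.s.c. There is a closed thin set $E\subset\mathbb R^m$ such that the following holds for every $b\notin E$ and every solution $\bar x$ of $(\mathcal M_b)$ that is not a local minimizer of $f$.*

*The value function $v$ is differentiable at $b$. With $y_i:=-\partial_iv(b)\geq 0$, the set $J:=\{i:y_i>0\}$ is a nonempty set of active constraints. Suppose that at least one of the following conditions is satisfied:*

*(a) one of the functions $f$ and $g_i$, $i\in J$, is Hölder near $\bar x$ with an exponent greater than $1/3$;*

*(b) at $\bar x$, the objective is a Plastria function or one $g_i$, $i\in J$, is a Gutiérrez function, in the global or the local sense;*

*(c) $n<3|J|$, which is automatic if $n\le2$.*

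*Then*
$$0\in\partial^<_{loc}f(\bar x)+\sum_{i\in J}y_i\,\partial^\le_{loc}g_i(\bar x).$$
*More precisely, there are vectors $w_i$ satisfying (6) for which each inclusion in (7) holds for all $s>1$ and fails for $0<s<1$.*

**Proof.** Take $r=\max(n,3)$ in Lemma 9. Let $E$ be the closure of the union of $E_0$, the boundary of $\Omega:=\{b:v(b)\in\mathbb R\}$, and the set of points of $\operatorname{int}\Omega$ at which $v$ is not differentiable. This set is thin.

Let $b$ and $\bar x$ be as stated. Then $b\in\operatorname{int}\Omega$, so the problem remains feasible when all the $b_i$ are slightly decreased. Lemma 4(b) gives a normal system $(\bar x,\bar u)$ of some type $J'$ at level $b_{J'}$. It lies on a branch as in Lemma 9.

The function $b'\mapsto v(b')-v_{J'}(b'_{J'})$ is nonnegative near $b$, and it vanishes at $b$ by Lemma 4(a). Its derivative at $b$ is therefore zero. Hence $J'=J$ and $y_i=-\partial_iv_J(b_J)$ for $i\in J$.

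In cases (a) and (b), Corollary 6 applies. In case (c), suppose that the speed at $b_J$ is zero. By Proposition 5, $\bar u_0$ is not locally admissible. By the choice of the branch, the same is true at all its points, so its speed vanishes identically. Proposition 7 then gives $3|J|\le n$, a contradiction. Thus the speed is positive, and we conclude as in Corollary 6. $\square$

In particular, if the objective is locally Lipschitz, the local rule holds generically with no further assumption on the constraints. We turn to the global rule.

**Corollary 11** *The set $E$ can be chosen so that the following also holds. Let $b$ and $\bar x$ be as in Theorem 10, with one of (a), (b), (c) satisfied. Suppose that each $g_i$, $i\in J_0$, has one of the following properties:*

*(i) it is a Plastria function at $\bar x$ (for $i=0$) or a Gutiérrez function at $\bar x$ (for $i\in J$);*

*(ii) it is convex;*

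*(iii) it is strictly quasiconvex, has closed sublevel sets, and is bounded below by $-M(1+\|\cdot\|)$ for some $M$;*

*(iv) it has compact sublevel sets, and near each point of $D$ it is Hölder with an exponent greater than $1/2$.*

*Then (K) holds at $\bar x$.*

**Proof.** For each $g_i$ satisfying (iv), let $T_i$ be the finite set of Proposition 3. If $i\ge1$, add $\{b:b_i\in T_i\}$ to $E$. If $i=0$, add the closure of the set of $b$ at which $v$ is differentiable, $\nabla v(b)\ne0$ and $v(b)\in T_0$. These sets are thin.

The normals $\bar u_i$ in the proof of Theorem 10 are locally admissible. They are admissible by definition in case (i), by Proposition 2 in cases (ii) and (iii), and by Proposition 3 in case (iv). This gives (K). $\square$

For instance, let $D$ be closed, and let each function be definable, continuous, bounded below, and either convex or strictly quasiconvex. Suppose that $n\le2$, or that $f$ is locally Hölder with an exponent greater than $1/3$. Then, for $b$ outside a thin set, *a feasible point is a solution if and only if it satisfies* (K). Indeed, a local minimizer of such an $f$ is a global one, and it satisfies (K) with $J=\emptyset$.

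If the objective may also be translated, conditions (a)–(c) can be dropped.

**Proposition 12** *Let $D=\mathbb R^n$ and $f_z:=f(\cdot-z)$. For $(b,z)$ outside a thin subset of $\mathbb R^m\times\mathbb R^n$, every solution of $(\mathcal M_b)$ with objective $f_z$ satisfies $(\mathrm K_{loc})$ for that objective.*

**Proof.** We may assume that the solution $\bar x$ is not a local minimizer of $f_z$. Discard the boundary of the set of $b$ for which the problem is feasible. Lemma 4(b) then gives a normal system $(\bar x,\bar u)$ of some type $J$.

Apply the proof of Lemma 9 with the parameter $(\beta,z)$ in place of $\beta$. Off a thin set, our system belongs to a $C^1$ family $(x(\beta,z'),u(\beta,z'))$ of normal systems for which $V(\beta,z'):=f(x(\beta,z')-z')$ is $C^1$, with negative partial derivatives in $\beta$. For $z'=z$ this family is a branch. Put
$$h_i(\xi,\zeta):=\langle\bar u_i,x(b_J+\xi,z+\zeta)-\bar x\rangle\quad(i\in J),$$
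$$h_0(\xi,\zeta):=\langle\bar u_0,x(b_J+\xi,z+\zeta)-\zeta-\bar x\rangle .$$
The implication in (3) remains true with $\ell_i(\xi,\zeta):=\xi_i$ and $\ell_0:=V'(b_J,z)$. So $h_i'(0)=a_i\ell_i$, and setting $\zeta=0$ shows that these $a_i$ are those of the branch. Now $\sum_{i\in J_0}h_i=-\langle\bar u_0,\zeta\rangle$ with $\bar u_0\ne0$, so the $a_i$ are not all zero. By (4) the speed is positive, and Proposition 5 applies. $\square$

The next example is covered by Corollary 11 but not by [10]. It also shows that an exceptional set is needed.

**Example B.** On $D=\mathbb R^2$, with the Euclidean norm, let
$$f(x):=-x_1,\qquad g(x):=\|x\|^2+\sqrt{(\|x\|^4-x_2)_+}.$$
For $t>0$, the set $\{g\le t\}$ is the intersection of the discs $\|x\|^2\le t$ and $2t\|x\|^2-x_2\le t^2$. The function $g$ is continuous, nonnegative and strictly quasiconvex. So Corollary 11 applies for all but finitely many $b$.

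For $0<t<1$, the sublevel set has the corner $c(t):=(\sqrt{t-t^4},t^2)$, with normal cone generated by $c(t)$ and $\nu(t):=4tc(t)-(0,1)$. If $0<b\le b^*:=4^{-1/3}$, this cone contains $(1,0)$ at $t=b$, so $c(b)$ solves $(\mathcal M_b)$. Since $g(c(t))=t$ and $\langle\nu(b),c'(b)\rangle=0$, the normal $\nu(b)$ is not locally admissible. Thus $g$ is not a Gutiérrez function at any of these solutions, even locally. For $b=b^*$, the vector $\nu(b)$ is a positive multiple of $(1,0)$, and $(\mathrm K_{loc})$ fails.

The remaining examples show that the assumptions cannot be relaxed. We begin with the exponent in Corollary 11(iv).

**Example C.** Take $D$ and $g$ from Example A, and let $f(x):=x_1^2+(x_2+1)^2$. For $0<b<1$, the solution of $(\mathcal M_b)$ is
$$\bar x=(0,-1)-\frac{1-b^2}{1+4b^2}\,u_b .$$
It is interior to $D$, with $\bar x_1<b$ and $\langle u_b,\bar x\rangle=b^2$. Hence $\partial^\le g(\bar x)=\emptyset$, while $0\notin\partial^<f(\bar x)$. So (K) fails for every $b\in(0,1)$, although Theorem 10 gives $(\mathrm K_{loc})$ for all but finitely many of them.

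In dimension three, with $1/3$-Hölder data, the local rule may fail for every right-hand side.

**Example D.** For $x\in D=\mathbb R^3$, put $p_x(s):=s^3-3x_1s^2+3x_2s-x_3$. With $c(t):=(t,t^2,t^3)$ we have $p_{c(t)}(s)=(s-t)^3$. The functions $\rho_\pm(s):=s^3\pm\frac12|s|^3$ are increasing bijections of $\mathbb R$ with $1/3$-Hölder inverses. Define
$$g(x):=\max_{s\in\mathbb R}\big(s-\rho_-^{-1}(p_x(s))\big),\qquad f(x):=\max_{s\in\mathbb R}\big(\rho_+^{-1}(p_x(s))-s\big).$$
Both expressions in parentheses tend to $-\infty$ as $|s|\to\infty$, locally uniformly in $x$. So $f$ and $g$ are finite, semialgebraic and locally $1/3$-Hölder. They are quasiconvex, because
$$g(x)\le t\iff p_x(s)\ge\rho_-(s-t)\ \ \forall s,\qquad f(x)\le-t\iff p_x(s)\le\rho_+(s-t)\ \ \forall s .$$
Also $g(c(t))=t$ and $f(c(t))=-t$.

Fix $b\in\mathbb R$ and write $p_x(b+s)=s^3+A+Bs+Cs^2$. Then $(A,B,C)$ are affine coordinates of $x$ with origin $c(b)$. If $g(x)\le b$ and $f(x)\le-b$, then $|A+Bs+Cs^2|\le\frac12|s|^3$ for all $s$, which forces $x=c(b)$. So $c(b)$ is the unique solution of $(\mathcal M_b)$, and it is not a local minimizer of $f$.

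In these coordinates,
$$S_g(c(b))=\{(A,B,C):A+Bs+Cs^2+\tfrac12|s|^3\ge0\ \ \forall s\}.$$
This set lies in $\{A\ge0\}$ and contains a small positive multiple of every vector with $A>0$. Its normal cone at $c(b)$ is therefore generated by the linear form $-A$. At $c(b-\tau)$ this form equals $-\tau^3$, while $g$ has decreased by $\tau$. Hence $\partial^\le_{loc}g(c(b))=\emptyset$, and $(\mathrm K_{loc})$ fails for every $b$.

The bound in Theorem 10(c) is also sharp for two constraints.

**Example E.** For $x=(x^1,x^2)\in D=\mathbb R^3\times\mathbb R^3$, let $g_i(x):=g(x^i)$, with $g$ from Example D. Put
$$f(x):=-\min\{s_1+s_2:\ s\in[-1,1]^2,\ p_{x^1}(s_1)+p_{x^2}(s_2)\ge0\},$$
where the minimum of the empty set is taken to be $3$. This function is semialgebraic, and its strict sublevel sets are open and convex.

Let $b\in(-1,1)^2$. Every feasible point satisfies $p_{x^i}(b_i)\ge0$, and hence $f(x)\ge-b_1-b_2$. Equality holds at $\bar x:=(c(b_1),c(b_2))$, since $(s_1-b_1)^3+(s_2-b_2)^3$ has the sign of $s_1+s_2-b_1-b_2$. Thus $\bar x$ is a solution, it is not a local minimizer of $f$, and $|J|=2$. By Example D, both sets $\partial^\le_{loc}g_i(\bar x)$ are empty. So $(\mathrm K_{loc})$ fails on an open set of right-hand sides, with $n=3|J|$.

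Finally, definability cannot be omitted, even on the line.

**Example F.** Let $\varphi$ be an increasing homeomorphism of $\mathbb R$ with $\varphi'=0$ almost everywhere. Take $D=\mathbb R$, $f(x):=-x$ and $g:=\varphi^{-1}$. The solution of $(\mathcal M_b)$ is $\varphi(b)$. Whenever $\varphi'(b)=0$, the difference quotients of $g$ at $\varphi(b)$ tend to $+\infty$, so $\partial^\le_{loc}g(\varphi(b))=\emptyset$. Thus $(\mathrm K_{loc})$ fails for almost every $b$.

## References

[1] J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming, SIAM J. Optim. 28 (2018), 1867–1891.

[2] S. Caro, R. Correa and A. Hantoute, Normal cones to sublevel sets of convex and quasi-convex supremum functions, arXiv:2602.10342 (2026).

[3] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[4] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

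[5] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513–534.

[6] J. M. Gutiérrez, Infragradientes y direcciones de decrecimiento, Rev. Real Acad. Cienc. Exact. Fís. Natur. Madrid 78 (1984), 523–532.

[7] N. Kanzi and M. Soleimani-damaneh, Slater CQ, optimality and duality for quasiconvex semi-infinite optimization problems, J. Math. Anal. Appl. 434 (2016), 638–651.

[8] P. Q. Khanh, H. T. Quyen and J.-C. Yao, Optimality conditions under relaxed quasiconvexity assumptions using star and adjusted subdifferentials, European J. Oper. Res. 212 (2011), 235–241.

[9] F. Lara and A. Ramos, On optimality conditions for mathematical programming problems based on strong subdifferentials, arXiv:2604.12166 (2026).

[10] N. T. H. Linh and J.-P. Penot, Optimality conditions for quasiconvex programs, SIAM J. Optim. 17 (2006), 500–510. Statement numbers refer to the manuscript version.

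[11] J.-E. Martínez-Legaz, On lower subdifferentiable functions, in Trends in Mathematical Optimization, Birkhäuser, Basel, 1988, 197–232.

[12] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985), 37–53.

[13] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425–430.

[14] S. Suzuki, Karush–Kuhn–Tucker type optimality condition for quasiconvex programming in terms of Greenberg–Pierskalla subdifferential, J. Global Optim. 79 (2021), 191–202.
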